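# How Much Smoothing Does a Funnel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local optima smoothing applies a gaussian convolution to the step function which records the outcome of local searches. For a single funnel in one variable, every kernel width gives a unimodal function. We ask which widths do so when the dimension $n$ is large and the local minima do not lie on a grid. We answer the question for a model funnel: the local minima form a Poisson process, their regions of attraction are the Voronoi cells, and their values lie on a round paraboloid.

Choose units so that a unit ball holds one local minimum on average. Then the standard deviation $\sigma$ has a sharp threshold at $\sigma\sqrt n=1+(\frac12+o(1))\sqrt{\log n/n}$. With probability tending to one, the smoothed function has superexponentially many local minima below the threshold. Above it, and up to $\sigma\sqrt n=n$, it has a single stationary point in the search ball of radius $n$, and a local search from that point returns the global minimum. In the same model the algorithm of Addis, Locatelli and Schoen needs polynomially many local searches, when run with a sampling radius just above one, a large polynomial sample and exact minimization of its local model. Basin hopping needs exponentially many, whatever its radius.

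**Keywords:** global optimization, funnel, smoothing transformation, basin-hopping, Poisson–Voronoi tessellation, sharp threshold

## 1 Introduction: funnels with irregularly placed local optima

Let $f:\mathbb R^n\to\mathbb R$ be a multimodal function and let $\mathcal{LS}(x)$ be the local minimizer reached by a local search from $x$. In [Addis et al., 2005] it was proposed to guide global search by
$$U(x)=\langle L\rangle_g(x)=\mathbb E\,L(x+Z),\qquad L=f\circ\mathcal{LS},\qquad Z\sim N(0,\sigma^2I).$$
That paper proves that for a single funnel on the line $U$ is unimodal for every $\sigma$, a property related to the theorem of [Ibragimov, 1956].

The conclusion extends to some grids. Suppose that $L(x)$ is the squared norm of the integer point nearest to $x$, which is an idealized Rastrigin function. Then $U$ is a sum of univariate functions with derivative
$$\sum_{k\ge0}(2k+1)\left[g(t-k-\tfrac12)-g(t+k+\tfrac12)\right],$$
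where $g$ is the univariate gaussian density. This derivative has the sign of $t$. Thus any amount of smoothing is enough, in any dimension.

We keep this funnel and change only the position of the local minima, which we scatter at random. The behavior is then entirely different. If $v$ is the mean volume of a region of attraction, the transform passes from superexponentially many local minima to a single one at
$$\sigma^\star=\frac{v^{1/n}}{\sqrt{2\pi e}}\left(1+\Big(\frac12+o(1)\Big)\sqrt{\frac{\log n}{n}}\right),\qquad n\to\infty. \tag{1}$$
The precise statements are Theorems 1 and 2. In Theorems 4 and 5 we use the same model to separate the algorithm of [Addis et al., 2005], with suitable parameters, from basin hopping.

Gaussian smoothing is known to be able to create extrema in two or more dimensions [Lifshitz and Pizer, 1990, Edelsbrunner et al., 2013]. The leading factor in (1) is also known in another role. It is the noise level up to which a point of a Poisson process can be recovered after a gaussian displacement [Poltyrev, 1994, Anantharam and Baccelli, 2010]. Those results concern an average error probability, whereas we have to control one realization at all points, together with its derivatives. In fact, spurious minima persist slightly beyond that noise level, which explains the second term of (1).

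Transitions from many minima to one have been studied for a gaussian random field added to a paraboloid [Fyodorov and Nadal, 2012]. The idea of weighing one nearby point against a self-averaging crowd, which underlies our Lemma 4, appears in the statistical mechanics of associative memories and density estimators [Lucibello and Mézard, 2023, Biroli and Mézard, 2024].

In optimization, [Yi et al., 2026] give sufficient conditions under which a smoothed Gibbs transform of $f$ is convex in a region around the optimum. [Lauga et al., 2026] prove convergence of a proximal form of basin hopping for a sufficiently large, path-dependent sample. For local optima smoothing itself, the comparisons with basin hopping in [Addis et al., 2005, Addis and Leyffer, 2006] are numerical. We know of no earlier threshold for $\langle L\rangle_g$, and of no earlier complexity bound for the algorithm.

## 2 Smoothing a random funnel

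Let $\mu$ be Lebesgue measure, scaled so that $\mu(B(x,t))=t^n$. Let $\Pi$ be a Poisson process of intensity $\mu$, whose points we call *sites*. We define
$$\mathcal{LS}(x)=\text{the site nearest to }x,\qquad L(x)=\|\mathcal{LS}(x)\|^2,\qquad S=B(0,n).$$
Ties occur on a null set and are broken by any fixed rule. The global minimizer is $p^\star=\mathcal{LS}(0)$.

These data come from a continuous objective function. For $y$ on the boundary of the Voronoi cell of $p$ and $0\le t\le1$, put
$$f(p+t(y-p))=(1-t)\|p\|^2+t\left[1+(\|y\|+\operatorname{dist}(y,\Pi))^2\right].$$
Then $f$ decreases along the segment from any $x$ to $\mathcal{LS}(x)$.

Every realization is a single funnel, since $L$ is nondecreasing on each ray from the origin. Indeed, if $p=\mathcal{LS}(tu)$ and $p'=\mathcal{LS}(t'u)$ with $0\le t<t'$, then
$$2t'\langle u,p-p'\rangle\le\|p\|^2-\|p'\|^2\le2t\langle u,p-p'\rangle .$$
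This forces $\langle u,p-p'\rangle\le0$, and hence $\|p\|\le\|p'\|$. The observation is familiar from greedy routing in Delaunay graphs [Bose and Morin, 2004].

### 2.1 Theoretical framework

We measure the kernel by $s=\sigma\sqrt n$, an arbitrary deterministic sequence in $(0,n]$. A ball of volume $v$ has radius $v^{1/n}\sqrt{n/(2\pi e)}\,(1+O(\log n/n))$, which converts our results into (1). We set
$$\ell=\sqrt{\log n/n},\qquad\delta=n^{-1/4}\log n,\qquad\rho=n^{2/n}=1+O(\log n/n).$$
Throughout, $n$ is large, $c$ and $C$ are positive constants, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in the variables involved. We write $\hat p=p/\|p\|$, and $\Phi$ is the standard normal distribution function.

We use the following standard facts.

- A ball of radius $R$ has an $\varepsilon$-net with at most $(1+2R/\varepsilon)^n$ points. All our nets therefore have $e^{O(n\log n)}$ points.
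- For $\theta$ uniform on the unit sphere, $\|u\|=1$ and $t\ge 0$, $\mathbb P(\langle\theta,u\rangle\ge t)\le e^{-nt^2/2}$.
- For $t\ge0$, $\mathbb P(\chi_n^2\le n(1-t))\le e^{-nt^2/4}$ and $\mathbb P(\chi_n^2\ge n(1+t))\le e^{-n\min(t,t^2)/8}$.
- (Mecke formula.) The expected number of sites with a given property is the $\mu$-integral over $p$ of the probability that $p$ has the property in $\Pi\cup\{p\}$ [Last and Penrose, 2017].

**Lemma 1** *W.h.p. the following hold.*

*(a) Every point of $B(0,5n)$ is within $\rho$ of a site.*

*(b) $\|p^\star\|\ge1-\log n/n$. Every other site $p$ satisfies $\|p\|\ge\|p^\star\|+n^{-4/3}$ and $\|p-p^\star\|\ge1-\log n/n$.*

*(c) No site of norm at most $1/(20\delta)$ has another site within $10\delta$.*

*(d) No ball $B(x,3\delta)$ with $x\in S$ contains more than five sites.*

*(e) Distinct sites $p,p'$ of norm at most $1+3\log^2n/n$ satisfy $|\langle\hat p,\hat p'\rangle|\le4\log n/\sqrt n$.*

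**Proof** (a) A ball of radius $\rho-1/n$ is empty with probability at most $e^{-n^2/4}$. Apply this on a $1/n$-net.

(b) Let $p'$ be the site of second smallest norm. Both $\|p^\star\|^n$ and $n\log(\|p'\|/\|p^\star\|)$ are standard exponential variables, which gives the first two claims. Given $p^\star$, the other sites are Poisson outside $B(0,\|p^\star\|)$, so the third claim fails with probability at most $1/n$.

The expected numbers of pairs or sextuples violating (c), (d) and (e) are at most $2^{-n}$, $(2n(6\delta)^5)^n$ and $2e^{6\log^2n-8\log^2n}$, respectively. All three tend to zero. $\square$

The next lemma shows that a kernel which gives little weight to each cell produces an almost deterministic average.

**Lemma 2** *Let $A$ be a finite set and $\Omega$ a Borel set with bounded complement. Let $Q(z)$ be the point of $A\cup(\Pi\cap\Omega)$ nearest to $z$. Let $\phi(z,w)$ be measurable, with $|\phi|\le M$ and $\phi=0$ when $\|z-w\|>\rho$. Let $k$ be a probability density with $\int_{B(w,\rho)}k\le b\le1$ for all $w\in\Omega$. Then $F=\int\phi(z,Q(z))k(z)\,dz$ satisfies*
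$$\mathbb P\big(|F-\mathbb EF|\ge2Mb^{1/4}\big)\le2\exp\big(-b^{-1/2}/(4n^2)\big).$$
*In particular, if $M=n^{O(1)}$ and $b$ is negligible, then $F-\mathbb EF$ is negligible outside an event of probability at most $e^{-n^2}$.*

**Proof** Let $d_wF$ be the change in $F$ when the point $w$ is added. The inequality of [Wu, 2000] states that if $d_wF\le\beta$ and $\int(d_wF)^2d\mu(w)\le\alpha^2$, then
$$\mathbb P(F-\mathbb EF\ge t)\le\exp\Big(-\frac t{2\beta}\log\Big(1+\frac{\beta t}{\alpha^2}\Big)\Big).$$
Adding $w$ changes the integrand only on $B(w,\rho)$, so $|d_wF|\le2M\int_{B(w,\rho)}k$. By Fubini's theorem and $\rho^n=n^2$, we may take $\beta=2Mb$ and $\alpha^2=4M^2bn^2$. Apply the inequality to $\pm F$, and use $\log(1+u)\ge u/2$ on $[0,1]$. $\square$

**Lemma 3** *Let $\eta=\mathbb P(\|Z\|\le\rho)$.*

*(a) $\mathbb P(\|h+Z\|\le\rho)\le\eta$ for all $h$. If $s\ge1+\tau\ell$ with $\tau>0$ fixed, then $\eta\le n^{-\tau^2+o(1)}$. If $s\ge2$, then $\eta$ is negligible.*

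*(b) If $s\ge1-2\ell$ and $\|h\|\ge\delta$, then $\mathbb P(\|h+Z\|\le\rho)$ is negligible.*

*(c) If $s\le1+\tau\ell$ with $0\le\tau<1/2$ fixed, then $\mathbb P(\|Z\|\le1)\ge n^{-\tau^2-o(1)}$.*

**Proof** (a) Among balls of a given radius, the centered one has the largest gaussian measure. In both ranges of $s$ we have $\eta\le\exp(-n(1-\rho^2/s^2)^2/4)$, which gives the two bounds.

(b) By (a) we may assume $s\le2$. The event requires either $|\langle\hat h,Z\rangle|\ge\delta/2$, which has negligible probability, or that the component of $Z$ orthogonal to $h$ has squared norm at most $\rho^2-\delta^2/4$. Since $\ell=o(\delta^2)$, the latter has probability at most
$$\mathbb P\big(\chi^2_{n-1}\le(n-1)(1-\delta^2/5)\big)\le e^{-c\log^4n}.$$

(c) The probability is at least $\mathbb P(\chi_n^2\le n(1-2\tau\ell))$. By the Berry–Esseen theorem this is $\Phi(-\tau\sqrt{2\log n})+O(n^{-1/2})$. $\square$

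We can now show that $U$ is a paraboloid, corrected only by the sites very close to the point of evaluation. Let $T$ have the law $\mathbb P(T>t)=e^{-t^n}$, and put $m=\mathbb ET^2\le1$ and $q(x)=\|x\|^2+s^2+m$. For a finite set $A$, let $p_A(z)$ be its point nearest to $z$, and define
$$D_A(z)=\mathbb E_T\Big[\big(\|p_A(z)\|^2-\|z\|^2-T^2\big)\mathbf 1_{T>\operatorname{dist}(z,A)}\Big],\qquad W_A(x)=\mathbb E\,D_A(x+Z),$$
with $D_\emptyset=0$. The triangle inequality gives
$$|D_A(z)|\le\mathbb E_T\big[(2\|z\|T+2T^2)\mathbf 1_{T>\operatorname{dist}(z,A)}\big]. \tag{2}$$
For a single site,
$$D_{\{p\}}(p+y)=-2\langle p,y\rangle e^{-\|y\|^n}-j(\|y\|),\qquad j(t)=\mathbb E[(t^2+T^2)\mathbf 1_{T>t}]. \tag{3}$$
Here $0\le j\le2$, and $j(t)$ is negligible for $t>\rho$.

**Lemma 4** *Let $1-2\ell\le s\le n$. W.h.p., for every $x\in S$ there is a set $A$ with*
$$\Pi\cap B(x,\delta)\subseteq A\subseteq\Pi\cap B(x,3\delta)$$
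*such that the value, the gradient and the Hessian of $U-q-W_A$ at $x$ have norm at most $n^{-3}$.*

**Proof** Fix $x_0\in S$ and condition on $A=\Pi\cap B(x_0,2\delta)$. A partial derivative of order at most two has the form $\partial U(x_0)=\mathbb E_Z[H(Z)L(x_0+Z)]$, where $H$ is a polynomial of degree at most two with coefficients $n^{O(1)}$. Let $F$ be the same expectation restricted to
$$\|Z\|\le3s,\qquad\operatorname{dist}(x_0+Z,\Pi)\le\rho. \tag{4}$$
On the event of Lemma 1(a), the first condition implies the second, and $L(z)\le(2\|z\|+\rho)^2$ everywhere. On that event $F-\partial U(x_0)$ is therefore negligible.

Apply Lemma 2 with $\Omega=\mathbb R^n\setminus B(x_0,2\delta)$. By Lemma 3(b), $F-\mathbb E[F\mid A]$ is negligible outside an event of probability $e^{-n^2}$.

To evaluate $\mathbb E[F\mid A]$, add an independent Poisson process in $B(x_0,2\delta)$. It is nonempty with probability at most $(2\delta)^n$, so the mean changes negligibly. The configuration is now the union of $A$ and a full Poisson process. The point of the latter nearest to $z$ is distributed as $z+T\theta$, with $\theta$ uniform on the sphere and independent of $T$. Hence the mean of $L(z)$ is $\|z\|^2+m+D_A(z)$.

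Removing the restrictions (4) has a negligible effect on this computation, because $L(z)\le(\|z\|+T)^2$ and $\mathbb P(T>\rho)=e^{-n^2}$. Thus $\mathbb E[F\mid A]-\partial(q+W_A)(x_0)$ is negligible.

Finally, by (2) and Lemma 1(a), both $L(z)$ and $|D_A(z)|$ are at most $C(1+\|z\|^2)$. So the derivatives of $U-q-W_A$ of order at most three have norm at most $n^C$ on $S$, uniformly in $A$. Let $x_0$ range over an $n^{-C-4}$-net of $S$, take a union bound, and assign to each $x$ the set $A$ of a nearest net point. $\square$

### 2.2 Above the threshold

**Theorem 1** *Fix $\tau>1/2$ and let $1+\tau\ell\le s\le n$. W.h.p. $U$ has exactly one stationary point $\bar x$ in $S$. This point minimizes $U$ over $S$, and $\mathcal{LS}(\bar x)=p^\star$.*

**Proof** Work on the events of Lemmas 1 and 4, and let $A$ be the set assigned to $x$. We claim that, uniformly in $x\in S$,
$$\|\nabla W_A(x)\|=o(1+\|x\|). \tag{5}$$
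For a unit vector $u$,
$$\langle u,\nabla W_A(x)\rangle=\sigma^{-2}\,\mathbb E[\langle u,Z\rangle D_A(x+Z)]. \tag{6}$$
We omit negligible terms in what follows. All integrands have polynomially bounded second moments, so events of negligible probability may be discarded.

By (2), only the event $\operatorname{dist}(x+Z,A)\le\rho$ contributes. Its probability is at most $5\eta$, by Lemmas 1(d) and 3(a). This proves (5) for $s\ge2$.

Let $s\le2$. We may assume that
$$\big|\|Z\|^2-s^2\big|\le s^2n^{-1/2}\log n,$$
and that the components of $Z$ along $u$, along $x$ and along each point of $A$ are at most $\sigma\log n\le\delta$ in absolute value. By Lemma 3(a),
$$\kappa:=\eta\,\delta\sqrt n\log n\le n^{1/4-\tau^2+o(1)}\to0 .$$

Suppose first that $\|x\|\ge1/(40\delta)$. For $p\in A$,
$$\|p\|^2-\|x+Z\|^2=2\langle x,p-x\rangle+\|p-x\|^2-2\langle x,Z\rangle-\|Z\|^2=O(\delta\|x\|).$$
Hence $D_A(x+Z)=O(\delta\|x\|)$, and (6) is $O(\kappa\|x\|)$.

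Suppose next that $\|x\|<1/(40\delta)$. By Lemma 1(c), $A$ is empty or consists of one site $p$. In the latter case we use (3) with $y=x-p+Z$. Since $|\langle p,y\rangle|\le4\delta\|p\|$, the first term of (3) contributes $O(\kappa\|p\|)$ to (6).

The second term contributes $-\nabla J(x-p)$ to the gradient, where $J(h)=\mathbb E\,j(\|h+Z\|)$. For every $h$,
$$\operatorname{tr}\nabla^2J(h)=\sigma^{-4}\,\mathbb E\big[(\|Z\|^2-s^2)\,j(\|h+Z\|)\big]=O(\eta\,n^{3/2}\log n).$$
As $J$ is radial, the divergence theorem gives
$$\|\nabla J(h)\|\le\frac{\|h\|}{n}\sup|\operatorname{tr}\nabla^2J|.$$
This is $O(\kappa)$ for $\|h\|\le3\delta$, and (5) is proved.

It follows that $\langle x,\nabla U(x)\rangle>0$ for $1/2\le\|x\|\le n$. For $\|x\|\le1/2$ the set $A$ is empty by Lemma 1(b), so $\nabla^2U(x)\succeq I$ and $\|\nabla U(x)-2x\|\le n^{-3}$. Thus $U$ is strictly convex in $B(0,1/2)$ and has positive radial derivative for $n^{-3}\le\|x\|\le n$.

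Its only stationary point in $S$ is therefore its minimizer, which lies in $B(0,n^{-3})$. By Lemma 1(b), this ball is contained in the cell of $p^\star$. $\square$

### 2.3 Below the threshold

The constant $1/2$ cannot be lowered, and unimodality is not recovered at any smaller width.

**Theorem 2** *Fix $0\le\tau<1/2$ and $0<\gamma<\min\{1/8,\,1/4-\tau^2\}$, and let $0<s\le1+\tau\ell$. W.h.p. there are at least $n^{\gamma n}$ disjoint balls in $S$ such that $U$ is larger at every point of the boundary of each ball than at its center. In particular, $U$ has at least $n^{\gamma n}$ local minima in $S$.*

**Proof** Choose $\gamma'$ with $\gamma<\gamma'<\min\{1/8,1/4-\tau^2\}$, and put $R=n^{\gamma'}$.

**Case $s\ge1-2\ell$.** Let $p$ be a site with $\|p\|\le R$. By Lemma 1(c), the set $A$ of Lemma 4 is $\{p\}$ at $x=p$, and it is empty when $\|x-p\|=4\delta$. By (3), symmetry and Lemma 3(c),
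$$-W_{\{p\}}(p)=\mathbb E\,j(\|Z\|)\ge\mathbb P(T>1)\,\mathbb P(\|Z\|\le1)\ge n^{-\tau^2-o(1)}.$$
So for $\|x-p\|=4\delta$,
$$U(x)-U(p)\ge n^{-\tau^2-o(1)}-8\delta R-2n^{-3}>0 .$$
The balls $B(p,4\delta)$ are disjoint, and the number of such sites is Poisson with mean $R^n$. This settles the first case.

**Case $s\le1-2\ell$.** Now the variation of $U$ near a site may be exponentially small or less, so additive approximations are of no use. We compare all quantities with one reference probability $a$, whose value we never need to compute.

Let $\nu$ be the law of $Z$, and put
$$H_t(w)=\{z:\langle z,\hat w\rangle>\|w\|/2-t\},\qquad H_t(X)=\bigcup_{w\in X}H_t(w).$$
Thus $H_0(w)$ consists of the points closer to $w$ than to $0$, and $H_t(X)$ is the $t$-neighborhood of $H_0(X)$. Let $X$ be a Poisson process of intensity $\mu$ in $B(0,3)$, and let $X^\circ=X\setminus B(0,1)$. Define
$$a=\mathbb E\,\nu(H_0(X^\circ))=\mathbb E\big[1-e^{-N_0(\|Z\|)}\big],$$
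where
$$N_0(\|z\|)=\mu\{w:1\le\|w\|\le3,\ z\in H_0(w)\}.$$
The function $N_0$ is nondecreasing, with $N_0(t)\le t^n$ and $N_0(1.4)\ge1.4^n-1$. Together with the gaussian bound $\mathbb P(\|Z\|>s+t)\le e^{-t^2/(2\sigma^2)}$, this gives
$$\tfrac12\,\mathbb P(\|Z\|\ge1.4)\le a\le\mathbb P(\|Z\|>1-\ell/2)+(1-\ell/2)^n\le1/n. \tag{7}$$

*Step 1: $\nu(H_0(X))\ge a/8$ with probability at least $1/2$.*

Let $b=\nu(H_0(w))$ for $\|w\|=1$. If $a\le8b$, it suffices that $X$ meets the unit ball, which has probability $1-1/e$.

Otherwise, let $G(X^\circ)=\nu(H_0(X^\circ))$. The Poisson Poincaré inequality $\operatorname{Var}G\le\mathbb E\int(d_wG)^2d\mu$ [Last and Penrose, 2017] and the Mecke formula give
$$\operatorname{Var}G\le\mathbb E\sum_{w\in X^\circ}\big(G(X^\circ)-G(X^\circ\setminus\{w\})\big)^2\le ba .$$
The last bound holds because the differences are measures of disjoint subsets of $H_0(X^\circ)$, each at most $b$. By Chebyshev's inequality, $\mathbb P(G<a/2)\le4b/a<1/2$.

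*Step 2: w.h.p., for every site $p\in S$ and every $h$ with $\|h\|=\delta$,*
$$\mathbb P_Z\big(\mathcal{LS}(p+h+Z)\ne p\big)\ge\sqrt n\,a. \tag{8}$$

Add a site at a fixed point $p$, translate it to the origin, and fix $h_0$ with $\|h_0\|=\delta$. Since $\rho^n=n^2$, the other sites can be represented as the union of the sets $h_0+\rho\Pi_i$, $1\le i\le n^2$, where the $\Pi_i$ are independent copies of $\Pi$. Put $X_i=\Pi_i\cap B(0,3)$ and $t=\delta^2/10$.

Let $u\in X_i$ and $w=h_0+\rho u$. If $z\in H_t(u)$, $\langle h_0,z\rangle\ge0$ and $\|h-h_0\|\le1/n$, then
$$\begin{aligned}\|w\|^2-2\langle w,h+z\rangle&=\rho^2\|u\|^2-\delta^2-2\langle w,h-h_0\rangle-2\langle h_0,z\rangle-2\rho\langle u,z\rangle\\&\le9\rho(\rho-1)+6\rho t+8/n-\delta^2<0 .\end{aligned}$$
Thus $h+z$ is closer to $w$ than to the added site. For all these $h$ and every $i$, the left side of (8) is at least $\nu(H_t(X_i)\cap\{\langle h_0,z\rangle\ge0\})$.

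By Step 1 and the symmetry $X_i\mapsto-X_i$, with probability at least $1/4$ we have both $\nu(H_0(X_i))\ge a/8$ and
$$\nu\big(H_t(X_i)\cap\{\langle h_0,z\rangle\ge0\}\big)\ge\tfrac12\nu(H_t(X_i)).$$
Some index $i$ has both properties, except with probability $(3/4)^{n^2}$.

The gaussian isoperimetric inequality [Borell, 1975] states that the $t$-neighborhood of a set of $\nu$-measure $\Phi(y)$ has measure at least $\Phi(y+t/\sigma)$. Also, comparing densities shows that
$$\Phi(y+\xi)\ge\min\{1/2,\ e^{\xi^2/2}\Phi(y)\}\qquad(\xi\ge0).$$
Here $t/\sigma\ge(\log^2n)/10$. For the index found above, (7) therefore yields
$$\nu(H_t(X_i))\ge\min\{1/2,\ e^{(\log^4n)/200}a/8\}\ge2\sqrt n\,a .$$
A union bound over a $1/n$-net of points $h_0$, followed by the Mecke formula, proves (8).

*Step 3: a site has a good neighborhood with probability bounded below.*

Put $\lambda=1+2\delta$. Given a site $p$, call $w$ *aligned* if $|\langle\hat w,\hat p\rangle|\ge\zeta$. We choose $\zeta$ so that aligned directions form the fraction $\lambda^{-n}$ of the sphere. The cap bound gives $\lambda^{-n}\le2e^{-n\zeta^2/2}$. Hence $\zeta\le3\sqrt\delta$, and $R\zeta\to0$ because $\gamma'<1/8$.

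Let $X$ now be the set of positions, relative to $p$, of the other sites within distance $3$. Let $X'$ be its aligned part. Call $p$ *good* if

1. $X$ has no point of norm less than $1$, and $X'$ has none of norm less than $\lambda$;
2. $\nu(H_0(X))\le4a$ and $\nu(H_\delta(X'))\le4a$.

For a site added at $p$, condition 1 has probability at least $e^{-2}$, and we condition on it. Then $\mathbb E\,\nu(H_0(X))\le a$, by the definition of $a$.

For $\|w\|\ge\lambda$ we have $H_\delta(w)\subseteq H_0(w/\lambda)$. Hence $\mathbb E\,\nu(H_\delta(X'))\le\mathbb E[1-e^{-N(Z)}]$, where
$$N(z)=\lambda^n\mu\{u\text{ aligned}:1\le\|u\|\le3,\ z\in H_0(u)\}.$$
The average of $N(z)$ over the direction of $z$ is exactly $N_0(\|z\|)$. By Jensen's inequality, $\mathbb E\,\nu(H_\delta(X'))\le a$. Markov's inequality now shows that $p$ is good with probability at least $e^{-2}/2$.

*Step 4: a good site with $\|p\|\le R$ which satisfies (8) is the center of one of the required balls.*

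For $\|h\|\le\delta$ put $V=\mathcal{LS}(p+h+Z)-p$. Then
$$U(p+h)-\|p\|^2=\mathbb E_Z\,\psi(V),\qquad\psi(w)=\|w\|^2+2\langle p,w\rangle .$$
Apart from $V=0$, there are three possibilities.

- If $V\in X\setminus X'$, then $1\le\|V\|\le3$ and $|2\langle p,V\rangle|\le6R\zeta\le1/2$. So $1/2\le\psi(V)\le10$.
- If $V\in X'$, then almost surely $Z\in H_\delta(X')$. This has probability at most $4a$, and $|\psi(V)|\le CR$.
- If $\|V\|>3$, then $\|Z\|\ge1.4$ and $|\psi(V)|\le CR\|Z\|^2$, because $\|V\|\le2\|h+Z\|$. By (7), this has probability at most $2a$. On $[1.4,\infty)$ the logarithmic derivative of the density of $\|Z\|$ is at most $-n/2$, so $\mathbb E[\|Z\|^2\mathbf 1_{\|Z\|\ge1.4}]\le Ca$.

At $h=0$ the first possibility has probability at most $\nu(H_0(X))\le4a$. Therefore $U(p)-\|p\|^2\le CRa$. For $\|h\|=\delta$, on the other hand, (8) gives
$$U(p+h)-\|p\|^2\ge\tfrac12\sqrt n\,a-CRa .$$
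Since $a>0$ and $R=o(\sqrt n)$, we obtain $U(p+h)>U(p)$. Good sites are at least $1$ apart, so their balls $B(p,\delta)$ are disjoint.

*Step 5: there are many good sites.*

A maximal $10$-separated set $\{x_i\}$ in $B(0,R-1)$ has at least $((R-1)/10)^n$ points. Let $N_i$ count the good sites in $B(x_i,1)$. It depends only on $\Pi\cap B(x_i,4)$, so these variables are independent.

Step 3 gives $\mathbb EN_i\ge e^{-2}/2$, while $\mathbb EN_i^2\le2$. Hence $\mathbb P(N_i>0)\ge e^{-4}/8$. By Chebyshev's inequality, w.h.p. at least $n^{\gamma n}$ of the $N_i$ are positive. $\square$

## 3 The approximation scheme near the critical radius

The method of [Addis et al., 2005] has no access to $U$. At a center $p$ it draws $Y_1,\dots,Y_K$ uniformly from $B(0,r)$ and minimizes, over $\|h\|\le r$, the model
$$\hat L(p+h)=\frac{\sum_i\omega_h(Y_i)L(p+Y_i)}{\sum_i\omega_h(Y_i)},\qquad\omega_h(y)=e^{-\|y-h\|^2/(2\sigma_K^2)},\qquad\sigma_K=rK^{-1/n}.$$
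We keep this rule for $\sigma_K$ and choose
$$r=1+\frac{\log^2n}{n},\qquad K=n^{16}. \tag{9}$$
Then $(\rho/r)^n$ is negligible, so Lemma 2 applies to the uniform density on a ball of radius $r$. Moreover, all weights lie in $[e^{-3},1]$.

**Theorem 3** *Assume (9). W.h.p. every site $p$ with $\|p\|\le n+2$ has the following property. With probability at least $1-e^{-cn^2}$ over the sample, every minimizer of $\hat L$ in $B(p,r)$ is within $O(n^{-5/2})$ of $p-r\hat p$.*

**Proof** Let $Y$ be uniform in $B(0,r)$. Fix a point $p$ and a vector $h$, and add a site at $p$. Apply Lemma 2, with $A=\{p\}$, $\Omega=\mathbb R^n$ and $b=(\rho/r)^n$, to $\mathbb E_Y[\omega_h(Y)L(p+Y)]$ restricted to the points within $\rho$ of a site.

Deleting $p$ changes this functional by at most $2Mb$, which is negligible. As in Lemma 4, its mean is then $\mathbb E_Y[\omega_h(Y)(\|p+Y\|^2+m)]$ up to a negligible term. We now use the Mecke formula, a net in $h$ and Lemma 1(a). W.h.p., for all the sites considered and all $\|h\|\le r$,
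$$\mathbb E_Y[\omega_h(Y)L(p+Y)]=\mathbb E_Y[\omega_h(Y)(\|p+Y\|^2+m)]+O(n^{-6}).$$

Next, $L(p+Y)-\|p\|^2=O(n)$, because $\|\mathcal{LS}(p+Y)-p\|\le2r$. Apply Hoeffding's inequality on another net in $h$. Outside an event of probability $e^{-cn^2}$, the sample means of $\omega_h(Y)(L(p+Y)-\|p\|^2)$ and of $\omega_h(Y)$ are uniformly within $O(n^{-6})$ and $O(n^{-7})$ of their expectations. Consequently
$$\hat L(p+h)=\Lambda(h)+O(n^{-6}),\qquad\Lambda(h)=m+\mathbb E_h\|p+Y\|^2, \tag{10}$$
where $\mathbb E_h$ refers to the density proportional to $\omega_h$ on $B(0,r)$.

Write $h=tu$ with $\|u\|=1$ and $0\le t\le r$. By symmetry, $\mathbb E_hY=\alpha(t)u$ and $\mathbb E_h\|Y\|^2=\beta(t)$, with $\alpha(0)=0$. Differentiation gives
$$\alpha'(t)=\sigma_K^{-2}\operatorname{Var}_h\langle u,Y\rangle,\qquad\beta'(t)=\sigma_K^{-2}\operatorname{Cov}_h(\langle u,Y\rangle,\|Y\|^2).$$
Under the uniform law, $\operatorname{Var}\langle u,Y\rangle=r^2/(n+2)$ and $\operatorname{Var}\|Y\|^2=O(n^{-2})$. The weights change variances by a factor of at most $e^3$. Hence $\alpha'\ge c/n$ and $\beta'=O(n^{-3/2})$.

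Put $h^\star=-r\hat p$. Since $\|p\|\ge1/2$ by Lemma 1(b),
$$\begin{aligned}\Lambda(h)-\Lambda(h^\star)&=2\|p\|\big[\alpha(r)-\alpha(t)+\alpha(t)(1+\langle\hat p,u\rangle)\big]+\beta(t)-\beta(r)\\&\ge\frac{c}{2n}\big(r+\langle\hat p,h\rangle\big)\ \ge\ \frac{c}{4rn}\|h-h^\star\|^2 .\end{aligned}$$
Together with (10), this proves the theorem. $\square$

## 4 A polynomial bound for the algorithm

The algorithm of [Addis et al., 2005] begins with a local search from a uniform point of $S$. It then proceeds in rounds.

1. Local searches are started from up to $K$ uniform points in the ball of radius $r$ around the current center. The first local minimum which improves the record becomes the new center, and the round ends.
2. If none improves it, one more local search is started from a global minimizer $x'$ of $\hat L$ in that ball. The new center is $\mathcal{LS}(x')$ if this is a record, and $x'$ otherwise.

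The stopping rule can be triggered only by a round which produces no record.

**Theorem 4** *On the random funnel of Section 2, with the parameters (9), the algorithm w.h.p. finds $p^\star$ within $O(n^2K^2)=n^{O(1)}$ local searches.*

**Proof** Consider a round whose center is the current record $p\ne p^\star$. By Lemma 1(a), $\|p\|\le n+2$. We regard all $K$ sample points as drawn in advance. Suppose that the second step is reached and that the conclusion of Theorem 3 holds, so that
$$x'=(\|p\|-r)\hat p+O(n^{-5/2}).$$

If $\|p\|\ge r$, Lemma 1(a) gives
$$\|\mathcal{LS}(x')\|\le\|p\|-r+\rho+O(n^{-5/2})\le\|p\|-1/n .$$

If $\|p\|<r$, then $r-\|p\|$ and $\|x'\|$ are at most $2\log^2n/n$, by Lemma 1(b). The sites $p$, $p^\star$ and $\mathcal{LS}(x')$ therefore lie in the ball of Lemma 1(e). For any site $w$ in that ball,
$$\|x'-w\|^2-\|x'\|^2=\|w\|^2+2(r-\|p\|)\langle\hat p,w\rangle+O(n^{-5/2}).$$
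The middle term is positive for $w=p$, and it is $O(n^{-3/2}\log^3n)$ for $w\ne p$. The gap $n^{-4/3}$ in Lemma 1(b) now implies $\mathcal{LS}(x')=p^\star$.

Thus, except with probability $e^{-cn^2}$, the round ends with a new record, which becomes the next center. It remains to rule out a long sequence of very small improvements in the first step.

Put $\varepsilon=1/(4nK)$. By convexity, the part of any sphere inside a ball has area at most that of the boundary of the ball. So a spherical shell of thickness $\varepsilon$ occupies at most a fraction $n\varepsilon$ of any ball of radius $r\ge1$.

For a fixed point $p$, the point $\mathcal{LS}(p+Y)$ is distributed as $p+Y+T\theta$, with $T\theta$ independent of $Y$. It therefore falls in a given shell of thickness $\varepsilon$ with probability at most $n\varepsilon$. Apply Lemma 2 and the Mecke formula to the indicator of the shell, as in Theorem 3. W.h.p. every site $p\in B(0,n+2)$ satisfies
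$$\mathbb P_Y\big(\|p\|-\varepsilon<\|\mathcal{LS}(p+Y)\|<\|p\|\big)\le2n\varepsilon=\frac1{2K}.$$

Conditionally on the past, each round therefore finds $p^\star$ or reduces the norm of the record by at least $\varepsilon$, with probability at least $1/2-o(1)$. At most $(n+2)/\varepsilon$ such reductions are possible. Hence w.h.p. $3(n+2)/\varepsilon=O(n^2K)$ rounds suffice, and none of the exceptional events of Theorem 3 occurs during them. Each round uses at most $K+1$ local searches. $\square$

## 5 Comparison with basin hopping

Basin hopping [Wales and Doye, 1997, Leary, 2000] starts each local search from a random perturbation of a local minimum already found. We consider perturbations with uniformly distributed direction, as in the comparison of [Addis et al., 2005].

**Theorem 5** *On the random funnel of Section 2, let a method start its first local search at a uniform point of $S$. Let it start each later one at $p+t\theta$, where $p$ is a site already found, $t\ge0$, and the direction $\theta$ is uniform conditionally on $\Pi$, $p$, $t$ and the past. W.h.p. the method does not find $p^\star$ within $e^{n/10}$ local searches. This includes monotonic basin hopping with any fixed or adaptive radius.*

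**Proof** By Lemma 1(a) and convexity, the cell of $p^\star$ is contained in $B(p^\star,\rho)$. So the first search succeeds with probability at most $(\rho/n)^n$.

Suppose that $p\ne p^\star$ and that $z=p+t\theta$ lies in this cell. Put $d=\|p^\star-p\|$. We have $\|z-p^\star\|\le t$, and by Lemma 1(b) also $\|z-p^\star\|\le\rho\le(1+o(1))d$. Hence
$$\Big\langle\theta,\frac{p^\star-p}{d}\Big\rangle=\frac{t^2+d^2-\|z-p^\star\|^2}{2td}\ge\frac12-o(1).$$
By the cap bound, this has conditional probability at most $e^{-n/9}$. A union bound completes the proof. $\square$

## 6 Conclusions

The grid funnel of Section 1 and the random funnel of Section 2 sample the same paraboloid, and both descend along every ray to the origin. The first is made unimodal by any gaussian kernel. The second requires perturbations slightly longer than the radius of a ball holding one local minimum on average, and we have located this threshold to second order. The amount of smoothing that a funnel needs thus depends on the arrangement of its local minima, and separable test functions can hide this dependence.

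On the same random funnel, local optima smoothing with the parameters (9) needs exponentially fewer local searches than basin hopping with any radius. These results are asymptotic and concern one model. In particular, the sample size in (9) is far above the values $n$ and $2n$ used in practice, and we do not claim that it, or the exponent $\gamma$ in Theorem 2, is optimal.
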